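\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithmic,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\av}{av}

\begin{document}
\title{Weakly Submodular Functions Without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Borodin, L\^e and Ye introduced weakly submodular (now also called proportionally submodular) functions. For the monotone members of this class they obtained approximation ratios $5.95$ under a cardinality constraint and $10.22$ under a matroid constraint. We improve both ratios and remove the assumption of monotonicity.

For a cardinality constraint we obtain ratio $5.0725\ldots+\epsilon$. The previous bound for non-monotone functions, which follows from work of Santiago and Yoshida, was $12.38$; ours matches their bound for monotone functions. For an arbitrary matroid we obtain ratio $7.82$. To our knowledge, no constant was known for non-monotone functions in this case.
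\end{abstract}

{\bf keywords:} proportionally submodular functions, non-monotone maximization, matroids, calibration

\section{Introduction}

Weakly submodular functions were defined by Borodin, L\^e and Ye \cite{BLY} as a common generalization of monotone submodular functions and metric dispersion. Assuming monotonicity, they bounded the ratio of the greedy algorithm under a cardinality constraint and that of local search under a matroid constraint. They asked whether constant ratios survive without monotonicity. Santiago and Yoshida \cite{SY} improved the first bound, and their analysis also gives a much larger constant for non-monotone functions under a cardinality constraint. We show that this loss is unnecessary, and we answer the question for all matroids. In the following table, the earlier bounds are the limits for large rank.

\begin{center}
\begin{tabular}{l|ccc}
 & earlier, monotone & earlier, non-monotone & here, non-monotone\\ \hline
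cardinality & $5.95$ \cite{BLY}, $5.0725\ldots$ \cite{SY} & $12.38$ \cite{SY} & $5.0725\ldots+\epsilon$ (Theorem~\ref{thm:card})\\
matroid & $10.22$ \cite{BLY} & none & $7.82$ (Theorem~\ref{thm:mat})
\end{tabular}
\end{center}

Our algorithms are randomized and run in polynomial time for each fixed $\epsilon$. They are far slower than greedy.

The usual obstacle in non-monotone maximization is that adding the current solution $S$ to an optimal solution $O$ can destroy the value of $O$. We show that if the elements outside $O$ are chosen in a sufficiently spread out way, then the usual decay bound holds for $f(S\cup O)/|S\cup O|$, and not just for $f(S\cup O)$. The growth of $|S\cup O|$ offsets much of the decay. To offset the rest, we show that the elements most likely to be chosen can be added at a slightly reduced rate at no cost. The required spread comes from a fractional prediction of $O$ that is calibrated in the statistical sense.

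Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:prop} develops properties of the class, and Section~\ref{sec:related} discusses related work. Section~\ref{sec:alg} describes the algorithm. Sections~\ref{sec:card} and~\ref{sec:mat} apply it to the two constraints, and Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

Let $U$ be a universe of size $n$. A function $f:2^U\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$ is \emph{weakly submodular} if for all $S,T\subseteq U$,
\begin{equation}\label{eq:def}
|T|f(S)+|S|f(T)\ge|S\cap T|f(S\cup T)+|S\cup T|f(S\cap T).
\end{equation}
We never assume monotonicity. For example, $|S|g(S)$ is weakly submodular for every non-negative submodular $g$, such as a cut function, because $|S\cap T||S\cup T|\le|S||T|$. The function and the matroid are given by value and independence oracles.

Write $f_u(A)=f(A+u)-f(A)$. For a vector $x$, let $x(T)=\sum_{u\in T}x_u$ and $|x|=x(U)$. Products and functions of vectors are taken coordinatewise. For $x\in[0,1]^U$, the random set $R_x$ contains each $u$ independently with probability $x_u$, and $F(x)=\E f(R_x)$ is the multilinear extension of $f$.

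\paragraph{Conventions.}
Let $O$ be an optimal solution, let $k=|O|$, and fix a small $\delta>0$. We try every $k$, delete loops and truncate the matroid to rank $k$. Let $P$ be the resulting independence polytope. Bounded $k$ is handled by exhaustive search, so we assume that $k$ is large in terms of $\delta$. Constants in $\Oh(\cdot)$ and $\Omega(\cdot)$ are absolute, and $o(1)$ refers to $k\to\infty$. Lemma~\ref{lem:crude} below determines $f(O)$ up to a polynomial factor, so by trying several scalings we may assume $1\le f(O)\le1+\delta$.

If $|x|=\Oh(k)$ and $w\in[0,1]^U$, then by Chernoff's bound $w(R_x)$ is within $k^{2/3}\le\delta^2k$ of its mean, except with probability $e^{-\Omega(k^{1/3})}$. An outcome is \emph{typical} if this holds for the few vectors $w$ under discussion. By Lemma~\ref{lem:crude}, every quantity we average is bounded by a fixed polynomial in $k+|R_x|$. Hence atypical outcomes contribute less than any fixed power of $1/k$, and we ignore them.

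\paragraph{Two special functions.}
Let $\gamma(\xi)=3\xi^2/(1+\xi+\xi^2)$. Let $y^*$ solve $y^{*\prime}(r)=\gamma(\frac r{1+r})(1-y^*(r))$ with $y^*(0)=0$. Explicitly,
\[
y^*(r)=1-\exp\Bigl(-r+\tfrac12\ln(3r^2+3r+1)-\tfrac1{\sqrt3}\bigl(\arctan(\sqrt3(2r+1))-\tfrac\pi3\bigr)\Bigr).
\]
Put $\rho=y^*(1)=0.19714\ldots$, so that $1/\rho=5.0725\ldots$. Next let
\[
I(\xi)=\int_0^\xi\frac{da}{1-a^3}=\frac16\ln\frac{1+\xi+\xi^2}{(1-\xi)^2}+\frac1{\sqrt3}\Bigl(\arctan\frac{2\xi+1}{\sqrt3}-\frac\pi6\Bigr)
\]
and $h(\xi)=1-\xi-(1-\xi^3)(1-I(\xi))$. Then $h(0)=0$ and
\begin{equation}\label{eq:h}
h'=3\xi^2(1-I),\qquad(1-\xi)h'=\gamma(\xi)(1-\xi-h).
\end{equation}
It follows that $h$ is convex on $[0,\frac12]$ and that $h/(1-\xi^3)$ is increasing. We use the following values, correct to within $2\cdot10^{-5}$.
\begin{center}\small
\begin{tabular}{c|ccccccc}
$\xi$ & $.191$ & $.23$ & $.27$ & $.29$ & $.5$ & $1-e^{-1}$ & $1-e^{-.4}/2$\\
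$h$ & $.00597$ & $.01007$ & $.01569$ & $.01907$ & $.07724$ & $.12801$ & $.14032$\\ \hline
$\xi$ & $1-e^{-.6}/2$ & $.755$ & $.76$ & $.77$ & $.79$ & $.8$ &\\
$h$ & $.16057$ & $.16828$ & $.16940$ & $.17145$ & $.17469$ & $.17582$ &
\end{tabular}
\end{center}

\section{Properties of Weakly Submodular Functions}\label{sec:prop}

For $|A|=j\ge1$ and distinct $u,v\notin A$, inequality \eqref{eq:def} applied to $A+u$ and $A+v$ reads
\begin{equation}\label{eq:local}
j\,f_u(A+v)\le(j+1)f_u(A)+f_v(A).
\end{equation}
Let $Q(j)=j^3-j$, and note that $Q(j+1)-Q(j)=3j(j+1)$.

\subsection{Growth and Concavity}

\begin{lemma}\label{lem:crude}
Let $a$ be the largest value of an independent set of size at most two. Then $f(S)\le6a|S|^5$ for all $S\subseteq U$.
\end{lemma}
\begin{proof}
If $u,v$ are parallel, choose distinct $w,w'$ outside their parallel class. By \eqref{eq:def}, $f(\{u,v,w\})\le2f(\{u,w\})+2f(\{v,w\})\le4a$, and likewise for $w'$. Applying \eqref{eq:def} to these two triples gives $f(\{u,v\})\le6a$.

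A set $S$ of size $j\ge3$ is the union of two sets of size $t=\lceil2j/3\rceil$ that share at least $t/2$ elements. By \eqref{eq:def}, $f(S)$ is at most four times the larger of their values. As $t-1\le\frac34(j-1)$ and $4(\frac34)^5<1$, induction gives $f(S)\le6a(j-1)^5$.
\end{proof}

\begin{lemma}\label{lem:concave}
Let $\emptyset\ne A\subseteq B$, with $|A|=i$ and $|B|=m$. Let $\bar f(j)$ be the mean of $f$ over the sets of size $j$ between $A$ and $B$.
\begin{enumerate}
\item[(a)] $\sum_{u\in B\setminus A}\bigl(f(B-u)-f(B)\bigr)\ge\frac{3m(m-1)}{m^2+mi+i^2-1}\bigl(f(A)-f(B)\bigr)$.
\item[(b)] If $i<m$, then $\bar f(j)\ge\frac{Q(m)-Q(j)}{Q(m)-Q(i)}f(A)$.
\item[(c)] $F(\theta x)\ge\theta^3F(x)$ for all $x\in[0,1]^U$ and $\theta\in[0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Averaging \eqref{eq:local} gives $j(\bar f(j+2)-\bar f(j+1))\le(j+2)(\bar f(j+1)-\bar f(j))$. Thus $\bar f(j)$ is a concave function of $Q(j)$ for $j\ge1$. Comparing its last slope with its chord gives (a), and $f(B)\ge0$ gives (b).

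The same concavity holds for $A=\emptyset$. Since $Q(1)=0$, it gives $\bar f(j)\ge f(B)Q(j)/Q(m)$ when $m\ge2$. A binomial variable $J$ with parameters $m,\theta$ has $\E Q(J)=\theta^3m(m-1)(m-2)+3\theta^2m(m-1)\ge\theta^3Q(m)$. So keeping each element of $B$ with probability $\theta$ leaves expected value at least $\theta^3f(B)$, as is also clear for $m\le1$. Take $B=R_x$ to get (c).
\end{proof}

\subsection{Weighted Sums of Marginal Values}

In this subsection, fix $A$ with $|A|=j\ge1$, and for $0\le\ell\le m$ let
\[
W_m(\ell)=\frac{Q(j+m)-Q(j+\ell)}{3j(j+\ell+1)}.
\]
Put $W_m(\ell)=0$ for $\ell>m$.

\begin{lemma}\label{lem:chain}
For distinct $u_1,\dots,u_m\notin A$,
\[
f(A\cup\{u_1,\dots,u_m\})-f(A)\le\sum_{\ell=1}^m\bigl(W_m(\ell-1)-W_m(\ell)\bigr)f_{u_\ell}(A).
\]
\end{lemma}
\begin{proof}
Use induction on $m$, the case $m=0$ being trivial. Applied to $A+u_1$ and $u_2,\dots,u_m$, the statement has the non-negative coefficients $\frac j{j+1}(W_m(\ell-1)-W_m(\ell))$, $\ell\ge2$. Bound each $f_{u_\ell}(A+u_1)$ by \eqref{eq:local} and add $f_{u_1}(A)$ to both sides. For $\ell\ge2$ this gives the claimed coefficient. The coefficient of $f_{u_1}(A)$ is $1+W_m(1)/(j+1)=W_m(0)-W_m(1)$.
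\end{proof}

We combine this lemma with summation by parts in the following form. Suppose that $a_1\le a_2\le\cdots$, that sequences $c,c'$ have the same sum, and that each prefix sum of $c$ is at most that of $c'$. Then $\sum c_\ell a_\ell\ge\sum c'_\ell a_\ell$.

The next lemma is due to Santiago and Yoshida \cite[Example 1.3]{SY} when all weights are equal. Our point is that the weights can vary without any loss.

\begin{lemma}\label{lem:uneven}
Let $D\subseteq U\setminus A$ have size $m\ge2$, and put $M=j+m$. If $c$ is a positive weight function on $D$ with
$\frac{\max c}{\min c}\le1+\frac{m(m-2)}{3(j+1)(M-1)}$, then
\[
\sum_{u\in D}c_uf_u(A)\ge\frac{c(D)}m\cdot\frac{3j(j+1)}{M^2+Mj+j^2-1}\bigl(f(A\cup D)-f(A)\bigr).
\]
\end{lemma}
\begin{proof}
Order $D$ by increasing $f_u(A)$. Let $0<\ell<m$ and $i=j+\ell$. In Lemma~\ref{lem:chain}, the mean of the first $\ell$ coefficients divided by the mean of the others is
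\[
\frac{(W_m(0)-W_m(\ell))/\ell}{W_m(\ell)/(m-\ell)}=1+\frac{Q(M)/(j+1)-M^2+j-mi}{M^2+Mi+i^2-1}.
\]
At $i=M-1$ this equals the assumed bound on $\max c/\min c$, and for smaller $i$ it is larger. Hence the first $\ell$ weights sum to at most $c(D)(W_m(0)-W_m(\ell))/W_m(0)$. Summation by parts gives the claim, whose coefficient is $c(D)/W_m(0)$.
\end{proof}

The following lemma says that adding elements in a spread out way does little harm.

\begin{lemma}\label{lem:harm}
Let $r\in[0,1]^{U\setminus A}$ and $\mu\ge0$. Suppose that $\frac{r(T)}{|T|}\le\mu+\frac{|r|}{j+|T|}$ for all nonempty $T\subseteq U\setminus A$. Then
\[
\sum_{u\notin A}r_uf_u(A)\ge-(\mu+1/j)f(A).
\]
\end{lemma}
\begin{proof}
Assume $A\neq U$ and put $\mu'=\mu+1/j$. For $|T|=\ell$, the hypothesis and $r(T)\le\ell$ give
\begin{equation}\label{eq:prefix}
r(T)\le\frac{\ell\,|r|+\mu'\ell(j+\ell)}{j+\ell+1}.
\end{equation}
Note that $Q(j+\ell)-Q(j)\ge3j\ell(j+\ell)$. Thus \eqref{eq:prefix} with $T=U\setminus A$ gives $|r|\le\mu'W_{n-j}(0)$. Since $W_0(0)=0$, for some $m<n-j$ there is a convex combination $W$ of $W_m$ and $W_{m+1}$ with $\mu'W(0)=|r|$.

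Order $U\setminus A$ as $u_1,u_2,\dots$ by increasing $f_u(A)$. Lemma~\ref{lem:chain} for $m$ and $m+1$, together with $f\ge0$, gives $\sum_\ell(W(\ell-1)-W(\ell))f_{u_\ell}(A)\ge-f(A)$. For $\ell\le m$,
\[
W(0)-W(\ell)=\frac{\ell\,W(0)}{j+\ell+1}+\frac{Q(j+\ell)-Q(j)}{3j(j+\ell+1)},
\]
so $\mu'(W(0)-W(\ell))$ is at least the right side of \eqref{eq:prefix}. For $\ell>m$ it equals $|r|$. Summation by parts completes the proof.
\end{proof}

\subsection{Rounding}

We use randomized pipage rounding \cite{CCPV}; see \cite[Appendix A]{CVZ}. In polynomial time it takes a point of a matroid base polytope to a base, without leaving that polytope. Each step picks $u,v$ and adds $\Delta(\one_u-\one_v)$, where $\Delta$ has conditional mean zero.

\begin{lemma}\label{lem:round}
Given $x\in P$ with $|x|\ge k/4$, we can sample in polynomial time an independent set $S$ with $\E f(S)\ge F(x)-o(1)$.
\end{lemma}
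\begin{proof}
Let $F_i=\max\{F(x):x\in P,\ |x|\ge k/4^i\}$, and consider any such $x$, with $i\le6$. Scale $x$ down to size $\ell=\lfloor|x|\rfloor$. This costs a factor $1-o(1)$ by Lemma~\ref{lem:concave}(c). Now round $x$ in the truncation to rank $\ell$.

Let $g(S)=f(S)/|S|$, with $g(\emptyset)=0$, and let $G$ be its multilinear extension. By concentration, $\ell G(x)\ge(1-o(1))F(x)-o(1)$. Inequality \eqref{eq:local} is equivalent to
\[
g(A+u+v)-g(A+u)-g(A+v)+g(A)\le\frac{g(A+u+v)+g(A)}{(|A|+1)^2}.
\]
So at any point visited, $\partial_{uv}G\le\Oh(k^{-3})(F(x')+F(x'')+1)$, where $x'$ and $x''$ arise from that point by setting both coordinates $u,v$ to $1$ and to $0$ respectively. Both $x'/3$ and $x''/3$ lie in $P$ and have size at least $k/4^{i+1}$. Hence $F(x'),F(x'')\le27F_{i+1}$.

In expectation, a step changes $G$ by $-\Delta^2\partial_{uv}G$ and the squared Euclidean norm by $2\Delta^2$. Therefore $\E\sum\Delta^2\le k$, and
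\[
\E f(S)\ge(1-o(1))F(x)-o(1)-\Oh(F_{i+1}/k).
\]
As $f(S)\le2$, we get $F_i=\Oh(1+F_{i+1}/k)$. Lemma~\ref{lem:crude} gives $F_7=\Oh(k^5)$, so $F_2=\Oh(1)$. The case $i=1$ is now the lemma.
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is that of Santiago and Yoshida \cite{SY}, who analyze a randomized greedy algorithm. For a cardinality bound $p$, their Theorem 1.10 guarantees a fraction $1-\exp(-\frac1p\sum_i\gamma_i)$ of the optimum for monotone functions, and a fraction $\frac1{ep}\sum_i\gamma_i$ in general. Here $\gamma_i$ is a local submodularity ratio. For our class, their Example 1.3 gives $\frac1p\sum_i\gamma_i\to0.21957\ldots$, which yields the two ratios quoted in the introduction. They control $f(S\cup O)$ by applying an inequality for marginal values at $S\cup O$ and then using non-negativity. Lemma~\ref{lem:harm} refines that idea.

Ghadiri, Santiago and Shepherd study the related classes of meta-submodular \cite{GSS1} and one-sided smooth \cite{GSS2} functions, in both cases assuming monotonicity. Starting a continuous process away from zero, as we do in Section~\ref{sec:large}, is the jump start of \cite{GSS2}. The $\gamma$-weakly submodular functions of Das and Kempe \cite{DK} form a different class.

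Several of our tools come from elsewhere. The curve in Section~\ref{sec:measured} is the measured continuous greedy process of Feldman, Naor and Schwartz \cite{FNS}, with its direction held fixed. Searching for one point while testing the gradient at transformed copies of it is in the spirit of non-oblivious local search \cite{FW}; for DR-submodular functions, an exponential transformation is combined with online linear optimization in \cite{LJPSA}. Repairing a predictor until it is calibrated, with squared distance as the potential, is the method of H\'ebert-Johnson, Kim, Reingold and Rothblum \cite{HKRR}.

\section{An Algorithm Based on Calibrated Predictions}\label{sec:alg}

A \emph{prediction} is a point $z\in P$ with $|z|=k$. It is \emph{calibrated} if
\[
|\langle\psi(z),\one_O-z\rangle|\le\delta^2k\quad\text{for every 1-Lipschitz }\psi:[0,1]\to\mathbb R.
\]
For a vector $w$, let $\av[w]=\langle z,w\rangle/k$ be its mean under the weights $z/k$. Call a vector \emph{regular} if it equals $\psi(z)$ for an $\Oh(1)$-Lipschitz $\psi$. For $x\in[0,1]^U$, put
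\[
s=|x|/k,\qquad b=\av[1-x],\qquad L=s+b.
\]
If $z$ is calibrated and $x$ is regular, then $|x\vee\one_O|/k=L+\Oh(\delta^2)$.

\subsection{The Search}

To each prediction $z$ we will assign an explicit curve $x_t$ on a time interval of bounded length, and we write $y=F(x_t)$. The velocity of the curve will be $v_t(z)$, where $v_t$ is one of the affine maps
\[
v_t(w)=c_t(1-x_t)w\qquad\text{or}\qquad v_t(w)=-x_t(1-w),
\]
and $c_t$ is a positive vector. Thus $\dot y=\langle\nabla F(x_t),v_t(z)\rangle$.

Write $\gtrsim$ for an inequality that holds up to an additive error $\Oh(\delta)(1+y)$. Let $\beta_t$ be an affine function of $y$, whose coefficients are bounded, explicit in $z$ and $t$, and piecewise Lipschitz in $t$. We call the inequality $\dot y\gtrsim\beta_t$ \emph{certified} if
\begin{equation}\label{eq:test}
\langle\nabla F(x_t),v_t(w)\rangle\gtrsim\beta_t
\end{equation}
holds for $w=\one_O$ whenever $z$ is calibrated. With its implied constant fixed, \eqref{eq:test} is a linear inequality in $w$, which we call a \emph{test} of $z$. We look for a prediction that passes its own tests. Its curve then obeys the certified differential inequalities, and their error terms change the resulting bounds by only $\Oh(\delta)$.

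Let $\Psi$ be a finite $(\delta^2/4)$-net, in the supremum norm, of the 1-Lipschitz functions with $\psi(0)=0$. Let $\Pi$ be the Euclidean projection onto the base polytope. Let $\Lambda$ be a polynomial bound on the squared norms of the coefficient vectors of the tests and of their estimates. An \emph{advice list} consists of at most $8/\delta^4$ pairs $(i,\psi)$, where $i$ is an iteration number and $\psi\in\Psi$.
\medskip

\noindent{\sc Prediction Search with a Given Advice List}
\begin{algorithmic}[1]
\STATE Let $z$ be the indicator vector of any base
\FOR{$i=1,\dots,\lceil8/\delta^4+8k\Lambda/\delta^2\rceil+1$}
\IF{the list contains a pair $(i,\psi)$}
\STATE $z=\Pi(z+\delta^2\psi(z)/2)$
\ELSIF{sampling finds a test of $z$ that $w=z$ violates by at least $\delta$}
\STATE $z=\Pi(z+\delta V/(2\Lambda))$, where $V$ is the estimated coefficient vector of that test
\ELSE
\STATE return $z$
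\ENDIF
\ENDFOR
\end{algorithmic}

\begin{lemma}\label{lem:search}
Running the search with every advice list takes polynomial time for fixed $\delta$. With high probability, some run returns a prediction whose curve satisfies its certified inequalities.
\end{lemma}
\begin{proof}
There are polynomially many lists. Projections can be computed to exponentially small error by convex programming. By Lemma~\ref{lem:crude}, $F$ and its first two derivatives are polynomially bounded. So by sampling on a polynomially fine grid of times, line 5 either finds a violation of at least $\delta$, or ensures that none exceeds $2\delta$. It also estimates $V$ to within $\delta/(4k)$ in each coordinate. Use the same random bits for all lists. By a union bound we may assume that all estimates in all runs are accurate.

If $z$ is not calibrated, then $\|\one_O-z\|_1\le2k$ shows that some $\psi\in\Psi$ has $\langle\psi(z),\one_O-z\rangle\ge\delta^2k/2$. Consider the advice that supplies such a $\psi$ exactly in those iterations. As $\|\psi(z)\|_2^2\le k$, line 4 decreases $\|z-\one_O\|_2^2$ by at least $\delta^4k/4$. In line 6, $z$ is calibrated, so $\one_O$ passes the test and $\langle V,\one_O-z\rangle\ge\delta/2$. This line therefore decreases $\|z-\one_O\|_2^2$ by at least $\delta^2/(4\Lambda)$. The initial value is at most $2k$. Hence the advice has at most $8/\delta^4$ pairs, and this run returns a prediction.
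\end{proof}

For each prediction returned, we take a specified point of $P$ obtained from its curve and round it repeatedly by Lemma~\ref{lem:round}. We output the best set found. Since no independent set has value above $f(O)$, repetition attains the expected value, less $\delta$, with high probability. It remains to design the curves.

\subsection{Consequences of Calibration}

Throughout this subsection, $z$ is calibrated.

\begin{lemma}\label{lem:ascent}
Suppose that $\dot x=c(1-x)z$, where $x$ and $c$ are regular, $\Omega(1)\le c\le1$, $\Omega(\delta)\le s\le\Oh(1)$ and $b=\Omega(1)$. Suppose that $\frac{\max c}{\min c}\le1+\vartheta\frac{b^2}{3sL}$ for an absolute constant $\vartheta<1$. If $F(x\vee\one_O)\ge\Phi-\Oh(\delta)$ with $0\le\Phi=\Oh(1)$, then
\[
\langle\nabla F(x),c(1-x)\one_O\rangle\gtrsim\frac{\dot s}b\,\gamma(s/L)\,(\Phi-F(x)).
\]
\end{lemma}
\begin{proof}
The left side is $\E\sum_{u\in D}c_uf_u(R_x)$, where $D=O\setminus R_x$. By calibration, in a typical outcome $|R_x|/k$, $|D|/k$ and $c(D)/k$ are within $\Oh(\delta^2)$ of $s$, $b$ and $\dot s$. So Lemma~\ref{lem:uneven} applies, with coefficient $(1\pm\Oh(\delta))\frac{\dot s}b\gamma(s/L)$. Take expectations.
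\end{proof}

Call a regular vector $z'=\chi(z)$ a \emph{flattening} of $z$ if $\chi(0)=0$, $\chi$ is nondecreasing, $\chi(w)/w$ is nonincreasing, and $|z'|=k$. Then $z'\le1$, and $z$ is a flattening of itself.

\begin{lemma}\label{lem:spread}
If $z'$ is a flattening of $z$, and $T\subseteq U\setminus O$ has size $\eta k>0$, then $\frac{z'(T)}{|T|}\le\frac1{1+\eta}+\Oh(\delta)$.
\end{lemma}
\begin{proof}
For $\eta\le\delta$ this follows from $z'\le1$. Otherwise let $a=1/(1+\eta)$ and $w=(z'-a^2)^+$. The numbers $z'_u-z_u$ sum to zero and pass from non-negative to non-positive as $z_u$ grows, while $w_u$ is nondecreasing in $z_u$. Thus $\langle z'-z,w\rangle\le0$. By calibration,
\[
w(U\setminus O)\le\langle1-z,w\rangle+\Oh(\delta^2k)\le\langle1-z',w\rangle+\Oh(\delta^2k)\le(1-a)^2k+\Oh(\delta^2k).
\]
The last step uses $(1-a)^2\zeta-(1-\zeta)(\zeta-a^2)=(\zeta-a)^2\ge0$. Hence $z'(T)\le a^2|T|+w(T)\le a|T|+\Oh(\delta^2k)$.
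\end{proof}

The next lemma is our replacement for monotonicity. Let $H(x)=kF(x\vee\one_O)/|x\vee\one_O|$.

\begin{lemma}\label{lem:preserve}
(a) If $z'$ is a flattening of $z$ and $0\le t\le1$, then $H\bigl(\frac{tz'}{1+tz'}\bigr)\ge\frac1{1+t}-\Oh(\delta)$.

(b) If $1-x_t=(1-x_0)e^{-tz}$, where $t$ and $|x_0|/k$ are $\Oh(1)$, then $H(x_t)\ge(e^{-t}-\Oh(\delta))H(x_0)-\Oh(\delta)$.
\end{lemma}
\begin{proof}
Both curves satisfy $\dot x=r(1-x)$. In (a) we have $r=z'/(1+tz')$, and we put $\alpha=1+t$. In (b) we have $r=z$, and we put $\alpha=1$. By Lemma~\ref{lem:spread}, and Jensen's inequality in case (a), every $T\subseteq U\setminus O$ of size $\eta k>0$ has $r(T)/|T|\le\frac1{\alpha+\eta}+\Oh(\delta)$.

Let $\ell=|x\vee\one_O|/k$, so that $0\le\dot\ell\le1\le\ell$. We claim that for all $\eta\ge0$,
\begin{equation}\label{eq:ell}
\frac{\dot\ell}{\ell(\ell+\eta)}\le\frac1{\alpha(\alpha+\eta)}.
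\end{equation}
This is clear in (b). In (a), $x=tr\ge t\dot x$ gives $\ell\ge1+t\dot\ell$. The claim follows because $\frac a{(1+ta)(1+ta+\eta)}$ increases with $a\in[0,1]$ when $t\le1$.

Inequality \eqref{eq:ell} implies $\frac1{\alpha+\eta}-\frac{\dot\ell}{\ell+\eta}\le\frac1\alpha-\frac{\dot\ell}\ell$, and letting $\eta\to\infty$ shows that the right side is non-negative. Now let $A=R_x\cup O$. Typically $|A|/k$ and $r(U\setminus A)/k$ are within $\delta^2$ of $\ell$ and $\dot\ell$. So Lemma~\ref{lem:harm} applies with $\mu=\frac1\alpha-\frac{\dot\ell}\ell+\Oh(\delta)$, and
\[
\frac d{dt}F(x\vee\one_O)=\E\sum_{u\notin A}r_uf_u(A)\ge-\Bigl(\frac1\alpha-\frac{\dot\ell}\ell+\Oh(\delta)\Bigr)F(x\vee\one_O)-o(1).
\]
That is, $\dot H\ge-(1/\alpha+\Oh(\delta))H-o(1)$. Integrate, using $H(0)=f(O)\ge1$ in (a).
\end{proof}

\subsection{The Measured Curve}\label{sec:measured}

The \emph{measured curve} from a regular point $x_0$ is given by $1-x_\tau=(1-x_0)e^{-\tau z}$. Let $s_0,b_0,L_0$ be the values of $s,b,L$ at $x_0$. In our applications $\tau\le3/2$ and $b_0\ge1/2$, and either $x_0=0$ or $0.1\le s_0\le1$.

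\begin{lemma}\label{lem:measured}
Let $\Phi_0,y_0\in[0,1]$, where $\Phi_0$ is explicit in $z$. Suppose that calibration implies $F(x_0\vee\one_O)\ge\Phi_0-\Oh(\delta)$. Then the inequality
\begin{equation}\label{eq:measured}
\dot y\gtrsim\gamma(s/L)\bigl(\Phi_0e^{-\tau}L/L_0-y\bigr)
\end{equation}
is certified at all times with $s\ge\delta$. Put $\kappa=\Phi_0L_0/b_0$, $\xi=1-e^{-\tau}b_0/L_0$ and $\xi_0=s_0/L_0$. If \eqref{eq:measured} holds and $F(x_0)\ge y_0-\Oh(\delta)$, then
\[
F(x_\tau)\ge\kappa h(\xi)+\bigl(y_0-\kappa h(\xi_0)\bigr)\frac{1-\xi^3}{1-\xi_0^3}-\frac{\Phi_0\dot L(0)}{L_0}\min\{0.0041,\,0.017\tau\}-\Oh(\delta).
\]
When $x_0=0$, the term with the minimum can be omitted. Also $s\ge L_0\xi$.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:preserve}(b) and Lemma~\ref{lem:ascent} with $c=1$.

Since $\dot L=\av[(1-z)(1-x)]$, the function $L$ is nondecreasing and concave. Let $\Delta=L-L_0\le\tau\dot L(0)$. We have $\dot s=L-s$, and $L_0\xi$ solves the same equation with $L$ frozen at $L_0$. Solving it gives $s\le L\xi$ and
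\[
s-L_0\xi=\int_0^\tau e^{a-\tau}(L(a)-L_0)\,da\ge\frac{\tau-1+e^{-\tau}}\tau\Delta\ge\frac\tau{2+\tau}\Delta.
\]
At a point with $s/L=\zeta$, the gradient of $(s,L)\mapsto L\gamma(s/L)$ is $\gamma'(\zeta)\,(1,-\varphi(\zeta))$, where
\[
\gamma'(\zeta)=\frac{3\zeta(2+\zeta)}{(1+\zeta+\zeta^2)^2}<1.23,\qquad\varphi(\zeta)=\frac{\zeta(1-\zeta^2)}{2+\zeta}<0.151.
\]
(Both peak at the root $0.532\ldots$ of $\zeta^3+3\zeta^2=1$.) Integrating along the segment from $(L_0\xi,L_0)$ to $(s,L)$ gives
\[
L_0\gamma(\xi)-L\gamma(s/L)\le1.23\,\Delta\Bigl(0.151-\frac\tau{2+\tau}\Bigr)^+\le0.186\,\dot L(0)\,\tau\Bigl(1-\frac\tau{0.36}\Bigr)^+=:\mathrm{err}(\tau).
\]
If $x_0=0$, then $\zeta\le\xi\le\tau$ on the segment. In that case $\varphi(\zeta)\le\tau/(2+\tau)$, and we can take $\mathrm{err}=0$.

As $\gamma$ is increasing and $y\ge0$, inequality \eqref{eq:measured} now implies
\[
\dot y\gtrsim\gamma(\xi)\bigl(\kappa(1-\xi)-y\bigr)-\Phi_0\,\mathrm{err}(\tau)/L_0.
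\]
Note that $\dot\xi=1-\xi$. By \eqref{eq:h}, the corresponding equation without errors has general solution $\kappa h(\xi)+C(1-\xi^3)$. The factor $1-\xi^3$ decreases, and the integral of $\mathrm{err}$ over $[0,\tau]$ is at most $\dot L(0)\min\{0.0041,0.017\tau\}$. This gives the bound. When $x_0=0$, omitting the initial times with $s<\delta$ costs only $\Oh(\delta)$.
\end{proof}

\section{Maximization Subject to a Cardinality Constraint}\label{sec:card}

\begin{theorem}\label{thm:card}
For every fixed $\epsilon>0$ there is a randomized polynomial time algorithm that, given a weakly submodular $f$ (not necessarily monotone) and an integer $p$, finds with high probability a set $S$ with $|S|\le p$ and
\[
f(S)\ge(\rho-\epsilon)\max_{|T|\le p}f(T),\qquad\text{where }1/\rho=5.0725\ldots.
\]
\end{theorem}

Here a point lies in $P$ exactly when $s\le1$. Let $N=n/k$, and define the \emph{overlap} $q\in[0,1]$ of a prediction by
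\[
\frac1{1+q}=\av\Bigl[\frac1{1+z}\Bigr].
\]
The curve assigned to $z$ depends on $N$ and $q$. We treat three cases and then prove the theorem. In each lemma, ``yields'' means that the bound holds for every prediction of that case which satisfies the certified inequalities.

\subsection{Small Overlap}

This is the case that determines $\rho$. We first travel from $0$ to $z/(1+z)$ along the curve
\begin{equation}\label{eq:bent}
x_t=\frac z{1+z}\,(t-\omega z),\qquad\omega=\omega(t)=\frac{t(1-t)(1-2t)}{10},\qquad0\le t\le1.
\end{equation}
The straight segment narrowly violates the hypothesis of Lemma~\ref{lem:ascent}, and $\omega$ corrects this. Note that $|\omega|\le t(1-t)/10$ and $-\frac1{20}\le\dot\omega\le\frac1{10}$. At $t=1$ we have $s=b=1/(1+q)$.

\begin{lemma}\label{lem:bent1}
On the curve \eqref{eq:bent}, calibration implies $F(x_t\vee\one_O)\ge b-\Oh(\delta)$. The inequality $\dot y\gtrsim\frac{\dot s}b\gamma(s/L)(b-y)$ is certified for $\delta\le t\le1$.
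\end{lemma}
\begin{proof}
Let $d=1+(1-t)z+\omega z^2$, which lies in $[1,2]$. Then $1-x=d/(1+z)$. The odds $o=x/(1-x)$, and the vector $c$ with $\dot x=c(1-x)z$, are
\[
o=\frac{z(t-\omega z)}d,\qquad c=\frac{1-\dot\omega z}d.
\]
Regard these as functions of a scalar $z\in[0,1]$. We have $\partial_z\ln x\ge\frac12-\frac19>0$ and $\partial_z\ln(o/z)\le\frac{1-t}9-\frac{0.8(1-t)}2\le0$. So $o$ increases, and $o/z$ is nonincreasing with values in $[0.45t,t]$.

Let $\bar t=\av[o/z]$. Then $z'=o/\bar t$ is a flattening of $z$, and $x=\bar tz'/(1+\bar tz')$. Put
\[
r=\frac sb=\frac{\av[(o/z)(1-x)]}{\av[1-x]}.
\]
Both $o/z$ and $1-x$ are nonincreasing in $z$, so Chebyshev's sum inequality gives $\bar t\le r\le t$. Under calibration, Lemma~\ref{lem:preserve}(a) now gives $F(x\vee\one_O)\ge L/(1+r)-\Oh(\delta)=b-\Oh(\delta)$.

Let $K=\frac1{3t(1+t)}$. Since $r\le t$, we have $K\le\frac{b^2}{3sL}$. We show that $\frac1{1+K}<c\le1$. First,
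\[
0.8(1-t)+(1+K)\min\{\dot\omega,0\}\ge0,
\]
because $\dot\omega<0$ forces $0.21<t<0.79$ and $K<1.32$. This implies $c\le1$. It also implies that the left side of
\[
(1-t)z+\omega z^2+(1+K)\dot\omega z<K
\]
is nondecreasing in $z$. This last inequality is equivalent to $c>\frac1{1+K}$, so it suffices to check it at $z=1$. With $a=t-\frac12\in[-\frac12,\frac12]$,
\begin{align*}
1-\dot\omega-3t(1+t)(1-t+\omega+\dot\omega)&=\tfrac3{10}\bigl(\tfrac18-\tfrac98a+a^2(10-3a-10a^2-2a^3)\bigr)\\
&\ge\tfrac3{10}\bigl(\tfrac18-\tfrac98a+5a^2\bigr)>0,
\end{align*}
as required. The function $3t(1+t)(1/c-1)$ is therefore below $1$ on the compact square $0\le t,z\le1$, so its maximum $\vartheta$ is below $1$. Lemma~\ref{lem:ascent} applies.
\end{proof}

\begin{lemma}\label{lem:bent2}
The curve \eqref{eq:bent} yields
$(1+q)F\bigl(\frac z{1+z}\bigr)\ge\max\{\rho-0.081q,\ 2h(\tfrac12)\}-\Oh(\delta)$.
\end{lemma}
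\begin{proof}
Let $\nu=-\dot b/\dot s$. Then
\[
0\le\nu=\frac{\av[z(1-\dot\omega z)/(1+z)]}{\av[(1-\dot\omega z)/(1+z)]}\le\min\Bigl\{1,\frac{10}9q\Bigr\}.
\]
The ratio $r=s/b$ increases from $0$ to $1$, with $\dot r=(1+\nu r)\dot s/b$. Write $\tilde\gamma=\gamma(\frac r{1+r})$. By Lemma~\ref{lem:bent1}, $u=y/b$ satisfies
\[
(1+\nu r)\frac{du}{dr}\gtrsim\tilde\gamma(1-u)+\nu u.
\]
Hence $u\ge Y(1)-\Oh(\delta)$ at the end of the curve, for any fixed smooth $Y$ with $Y(0)=0$ and
\begin{equation}\label{eq:sub}
Y'+\nu(rY'-Y)\le\tilde\gamma(1-Y).
\end{equation}
We give two such functions.

The function $y^*$ is convex on $[0,1]$, since $\tilde\gamma'\ge\tilde\gamma^2$ there. So $E=ry^{*\prime}-y^*$ is non-negative and nondecreasing. Take $Y=y^*-\frac{10}9q\int_0^rE$. Then $rY'-Y\le E$, so the left side of \eqref{eq:sub} is at most $y^{*\prime}\le\tilde\gamma(1-Y)$. By convexity,
\[
\int_0^1E=\rho-2\int_0^1y^*\le\rho-y^*(\tfrac14)-y^*(\tfrac34)\le\rho-0.0094-0.1155<0.0723.
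\]
Thus $Y(1)\ge\rho-0.081q$.

Next take $Y=(1+r)h(\xi)$ with $\xi=r/(1+r)\le\frac12$. Here $rY'-Y=\xi h'-h\ge0$ by the convexity of $h$. For $\nu=1$, both sides of \eqref{eq:sub} equal $h'(\xi)$ by \eqref{eq:h}. So \eqref{eq:sub} holds for all $\nu\le1$, and $Y(1)=2h(\frac12)$.
\end{proof}

\begin{lemma}\label{lem:small}
If $q\le7/9$, then the curve \eqref{eq:bent} followed by the measured curve yields a point with $\frac12\le s\le1$ and value at least $\rho-\Oh(\delta)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:measured} with $x_0=z/(1+z)$. We have $\Phi_0=s_0=b_0=1/(1+q)$, $\kappa=L_0=2b_0$, $\dot L(0)=(1-q)b_0$ and $\xi=1-e^{-\tau}/2$. From $e^{-\tau z}\le1-z+ze^{-\tau}$ we get $\dot s\le b_0(1-q+qe^{-\tau})$. Integrating shows that $s\le1$ as long as
\begin{equation}\label{eq:budget}
\tau e^\tau\le q/(1-q).
\end{equation}
Let $Y_a(\tau)=2h(\xi)+\frac87(a-a_0)(1-\xi^3)$, where $a_0=2h(\frac12)$. Lemmas~\ref{lem:measured} and~\ref{lem:bent2} give
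\[
(1+q)F(x_\tau)\ge\max\{Y_\rho(\tau)-0.081q,\ Y_{a_0}(\tau)\}-(1-q)\min\{0.0021,0.009\tau\}-\Oh(\delta).
\]
We choose $\tau$ so that the right side is at least $(1+q)\rho-\Oh(\delta)$.

Both $Y_\rho$ and $Y_{a_0}$ are concave on $[0,0.6]$. Indeed, $\dot Y_a=6\xi^2(1-\xi)\bigl(1-I(\xi)-\frac47(a-a_0)\bigr)$, where the last factor lies in $(0,\frac12)$. So the logarithmic derivative of $\dot Y_a$ with respect to $\xi$ is at most $2/\xi-1/(1-\xi)-2\le0$.

For $q\le0.6$ we stop at $\tau=q$, which satisfies \eqref{eq:budget}. By concavity we need only check endpoints.
\begin{itemize}
\item On $[0,0.4]$ we need $Y_\rho(q)\ge(1+q)\rho+0.09q$. This is an equality at $0$. At $0.4$ the left side exceeds $0.314$ and the right side is below $0.313$.
\item On $[0.4,0.6]$ we need $Y_{a_0}(q)-0.0013\ge(1+q)\rho$. At the endpoints the left side exceeds $0.279$ and $0.319$, while the right side is below $0.277$ and $0.316$.
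\end{itemize}
For $0.6<q\le0.7$ we stop at $\xi=0.755$. There $\tau e^\tau<1.46$, so \eqref{eq:budget} holds, and $2h(0.755)-0.0009>0.3355>1.7\rho$. For $0.7<q\le7/9$ we stop at $\xi=0.8$. There $\tau e^\tau<2.3$, so \eqref{eq:budget} holds, and $2h(0.8)-0.0007>0.3508>\frac{16}9\rho$.
\end{proof}

\subsection{Large Overlap}\label{sec:large}

When the overlap is large, following $z$ hardly enlarges $x\vee\one_O$. We enlarge it by starting from a uniform vector.

\begin{lemma}\label{lem:large}
If $q\ge7/9$ and $N\ge1.6$, then a measured curve yields a point with $\frac12\le s\le1$ and value at least $0.198-\Oh(\delta)$.
\end{lemma}
\begin{proof}
Let every coordinate of $x_0$ be $\sigma/(N-1)$, with $\sigma$ taken from the table below. Then $L_0=1+\sigma$ and $b_0=(N-L_0)/(N-1)\ge0.8$. Given its size, $R_{x_0}\cup O$ is a uniformly random superset of $O$. So Lemma~\ref{lem:concave}(b) allows $\Phi_0=(N^3-L_0^3)/(N^3-1)$. This gives
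\[
\kappa=L_0\frac{N^2+NL_0+L_0^2}{N^2+N+1},\qquad\xi_0=\frac{\sigma N}{(N-1)L_0},
\]
and both decrease with $N$. Jensen's inequality gives $\av[z]\ge q$, so $\dot L(0)\le2/9$. Lemma~\ref{lem:measured} with $y_0=0$ gives
\begin{equation}\label{eq:large}
F(x_\tau)+\Oh(\delta)\ge\kappa\Bigl(h(\xi)-h(\xi_0)\frac{1-\xi^3}{1-\xi_0^3}\Bigr)-0.001.
\end{equation}

We next determine how long the curve remains feasible. We have $s=s_0+b_0\av[\phi(z)]$, where $\phi(w)=\int_0^\tau e^{-aw}da$. For $\tau\le3/2$ and $w\in[0,1]$,
\[
(1+w)\phi''+2\phi'=\int_0^\tau ae^{-aw}\bigl((1+w)a-2\bigr)\,da\le0,
\]
since the density proportional to $ae^{-aw}$ on $[0,\tau]$ has mean at most $2\tau/3\le1$. Thus $\phi$ is a concave function of $1/(1+w)$, and $\av[\phi(z)]\le\phi(q)\le\phi(7/9)$. Hence $s\le1$ as long as $e^{-7\tau/9}\ge\frac29+\frac{7\sigma}{9b_0}$. For $\sigma\ge0.12$, this condition also ensures $\tau\le3/2$. It is equivalent to
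\[
1-\xi\ge B:=\frac{b_0}{L_0}\Bigl(\frac29+\frac{7\sigma}{9b_0}\Bigr)^{9/7}.
\]
As $b_0\ge\sigma$, the number $B$ increases with $b_0$, and hence with $N$. So each row below is verified by evaluating $\xi_0$ at the left end of its range, and $\kappa$ and $B$ at the right end.
\begin{center}
\begin{tabular}{c|cccccc}
$N$ & $\sigma$ & $\xi_0\le$ & $\kappa\ge$ & $B\le$ & stop at $\xi=$ & right side of \eqref{eq:large} $\ge$\\ \hline
$[1.6,2]$ & $.12$ & $.29$ & $1.199$ & $.188$ & $.80$ & $.198$\\
$(2,3]$ & $.15$ & $.27$ & $1.218$ & $.208$ & $.79$ & $.201$\\
$(3,8]$ & $.18$ & $.23$ & $1.209$ & $.227$ & $.77$ & $.199$\\
$(8,\infty)$ & $.20$ & $.191$ & $1.2$ & $.239$ & $.76$ & $.198$
\end{tabular}
\end{center}
In every row, $s\ge L_0\xi>\frac12$.
\end{proof}

\subsection{Small Universe}

If there are too few elements outside $O$ for the preceding argument, we start from $U$ and delete elements.

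\begin{lemma}\label{lem:down}
If $N\le1.6$, then the curve $x_t=e^{-t(1-z)}$ yields, after scaling, a point with $\frac12\le s\le1$ and value at least $0.198-\Oh(\delta)$.
\end{lemma}
\begin{proof}
Here $v_t(w)=-x_t(1-w)$. Let $a=\av[x]$ and $a_2=\av[zx]$. Cauchy--Schwarz gives $a_2/a\ge a/s$, and $a,a_2=\Omega(1)$ for bounded $t$. Let
\[
\Gamma=\frac{3s^2}{s^2+sa+a^2}\in[1,3],\qquad\lambda=\int_0^t\Gamma.
\]
We stop when $\lambda=1.6$.

Suppose that $z$ is calibrated. Let $A=R_x\cap O$, and form $A'$ by keeping each $u\in A$ independently with probability $z_u$. Typically the sizes of $R_x$, $A$ and $A'$ are within $\Oh(\delta^2k)$ of $sk$, $ak$ and $a_2k$. By Lemma~\ref{lem:concave}(a), $f(A')\ge0$ and $a_2/a\ge a/s$,
\[
\frac d{dt}F(x\one_O)=\E\sum_{u\in A\setminus A'}\bigl(f(A-u)-f(A)\bigr)\ge-(\Gamma+\Oh(\delta))F(x\one_O)-o(1).
\]
Hence $F(x\one_O)\ge e^{-\lambda}-\Oh(\delta)$. Using Lemma~\ref{lem:concave}(a) again,
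\[
\langle\nabla F(x),v_t(\one_O)\rangle=\E\sum_{u\in R_x\setminus O}\bigl(f(R_x-u)-f(R_x)\bigr)\gtrsim\Gamma(e^{-\lambda}-y).
\]
So $\dot y\gtrsim\Gamma(e^{-\lambda}-y)$ is certified. It gives $y\ge\lambda e^{-\lambda}-\Oh(\delta)$.

From $\dot s=a-s$ we get $d(s^3)/d\lambda=a^3-s^3$, and $0\le a\le1$. Therefore $e^{-\lambda}\le s^3\le1+(N^3-1)e^{-\lambda}$. In particular $s>\frac12$ at the end. By Lemma~\ref{lem:concave}(c), the point $x/\max\{1,s\}$ has value at least $1.6/(e^{1.6}+3.096)-\Oh(\delta)$, and this fraction exceeds $0.198$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:card}]
If $N\le1.6$, assign to every prediction the curve of Lemma~\ref{lem:down}. Otherwise assign the curve of Lemma~\ref{lem:small} when $q\le7/9$, and that of Lemma~\ref{lem:large} when $q>7/9$. In all cases, the final point lies in $P$ and has size at least $k/2$. By Lemma~\ref{lem:search}, with high probability some run produces a final point of value at least $\rho-\Oh(\delta)$. Lemma~\ref{lem:round} turns it into a set of size at most $k\le p$ and value at least $(\rho-\Oh(\delta))f(O)$. Choose $\delta$ small in terms of $\epsilon$.
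\end{proof}

\section{Maximization Subject to an Arbitrary Matroid Constraint}\label{sec:mat}

For a general matroid, $s\le1$ does not imply feasibility. We therefore use a curve that stays below the prediction.

\begin{theorem}\label{thm:mat}
There is a randomized polynomial time algorithm that, with high probability, maximizes a weakly submodular function (not necessarily monotone) subject to an arbitrary matroid constraint with approximation ratio less than $7.82$.
\end{theorem}
\begin{proof}
Assign to $z$ the measured curve $x_\tau=1-e^{-\tau z}$, $0\le\tau\le1$. Its final point satisfies $(1-1/e)z\le x_1\le z$, so it lies in $P$ and has size above $k/2$. Apply Lemma~\ref{lem:measured} with $x_0=0$, $y_0=0$ and $\Phi_0=\kappa=1$. Together with Lemma~\ref{lem:search}, it shows that some run has $F(x_1)\ge h(1-1/e)-\Oh(\delta)$. Round by Lemma~\ref{lem:round}. Since $1/h(1-1/e)<7.814$, a sufficiently small constant $\delta$ gives the theorem.
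\end{proof}

\section{Conclusion and Open Problems}\label{sec:concl}

Both approximation bounds of \cite{BLY} can be improved without assuming monotonicity. Under a cardinality constraint, the ratio that \cite{SY} obtains for monotone functions can be approached for all weakly submodular functions.

We do not know whether that ratio can be reached for non-monotone functions over every matroid. The curve \eqref{eq:bent} is feasible in any matroid, but the later phases spend unused budget freely, which a matroid need not allow. It would also be useful to have a fast combinatorial algorithm with the guarantee of Theorem~\ref{thm:card}. In our algorithm, the enumeration of advice lists and of small solutions makes the degree of the running time depend on $\epsilon$.

\end{document}
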